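# Near-Optimal Reconstruction of Generalized Graph Signals in Nearly Linear Time for Sobolev Order at Most One and Bounded SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression with the product of a graph kernel and a time kernel reconstructs a generalized graph signal from asynchronous samples. We study the cost of this reconstruction for the graph kernel $(L+\alpha I)^{-\beta}$ on an arbitrary weighted graph, with a Gaussian, Laplacian or Matérn time kernel in fixed dimension. For $0<\beta\le 1$, we give a randomized algorithm whose mean-squared error at each of a given list of query points is within a factor $1+\epsilon$ of the Bayes error. It uses $\tilde O(s(\epsilon^{-1}+\sqrt\rho))$ real operations, where $s$ is the total number of vertices, edges, samples and queries, and $\rho\ge1$ bounds the signal-to-noise ratio (SNR) of one sample. For fixed $\epsilon$ and $\rho$, it also approximates all the posterior variances in nearly linear time. For $\beta>1$, the cost grows by a factor $\sqrt s$. Up to a negligible additive term, the error guarantee holds for all linear combinations of the queries. For this form of the guarantee, we prove conditional barriers. Almost linear time for any $\beta>1$ would give almost linear-time multiplication of $n\times n$ by $n\times n^p$ matrices for some fixed $p\geq 1$. Subpolynomial dependence on $1/\epsilon$ or on $\rho$ would give almost linear-time algorithms for square matrix multiplication or for polynomially bounded sparse linear systems, respectively.

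## I. Introduction

The vertices of a network often report measurements at moments of their own choosing. Generalized graph signal processing (GGSP) [2] models such data by attaching a function of time to each vertex. Jian, Tay and Eldar [1] proposed to recover these functions by kernel ridge regression (KRR) with a kernel $k_G(u,v)k_{\mathcal T}(t,t')$. Their estimator, KRR-GGSP, accepts arbitrary time stamps and is Bayes optimal under the corresponding Gaussian prior. With the Sobolev, or graph Matérn, kernel $(L+\alpha I)^{-\beta}$ [5], it extends Sobolev reconstruction [3] and Gaussian processes over graphs [4].

Computing this estimator requires a dense linear system with one equation per sample. The paper [1] evaluates the solution locally once its coefficients are known, approximates it by random features, and turns to asymptotic bounds because the posterior variance is expensive. It leaves open whether the accuracy of KRR-GGSP can be obtained at a cost comparable to reading the data.

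Each factor of the kernel has fast algorithms of its own. A static signal with $\beta=1$ is reconstructed by a Laplacian solver [6], [7], and a single time series with a Markov kernel by a Kalman smoother. These algorithms do not combine directly. Spatio-temporal smoothers [8] propagate a dense covariance matrix over all $N$ vertices. Latent Kronecker methods [9] work on the full grid of vertices and time stamps. The features in [1] have dimension $N$ times the number of temporal features. General preconditioners for KRR [12]–[15] reduce the number of iterations, but work with dense kernel blocks.

To see the difficulty, consider a sparse network in which each of $N$ vertices reports a few times over a long period. The input has size $O(N)$, while the kernel matrix, the smoother's covariance and the vertex-time grid all have about $N^2$ entries. The graph may be an expander, so there is no geometry to exploit. To the best of our knowledge, no nearly linear-time method with a relative error guarantee was known in this setting.

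Our main contributions are the following. They hold for the time kernels listed in the abstract, with the query points given in advance.

1. For $\beta\le1$, bounded SNR and fixed $\epsilon$, we attain $1+\epsilon$ times the Bayes error at every query in nearly linear time. The graph and the sampling pattern are arbitrary. Under the same conditions, we compute all the posterior variances to relative accuracy $\epsilon$.
2. For $\beta>1$, we obtain the same results in time $\tilde O(s^{3/2})$. Reconstruction remains nearly linear for any fixed positive continuous filter of a Laplacian with norm at most one.
3. We give reductions showing that the restriction on $\beta$ and the polynomial dependence on accuracy and SNR cannot be removed without major advances in matrix multiplication or linear system solving. These barriers concern estimators that are nearly optimal for all linear combinations of the queries, as ours is.

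The algorithm splits the time kernel into short windows and compresses the graph separately onto the vertices that are active in each window. Every principal submatrix of the kernel then has an approximation whose cost is proportional to its own size. This makes recursive subsampling an efficient preconditioner.

We use several earlier ideas. Approximate Schur complements are due to Durfee et al. [10], who applied them by divide and conquer to pairs of vertices. Recursive Chebyshev preconditioning comes from Laplacian solvers [6], and the analysis of uniform subsampling follows [11]. Subsampled, multilevel and block preconditioners for KRR appear in [12]–[15]. The second-order effect of a covariance error on prediction goes back to Cleveland [16]. The closest hardness results that we know are those for structured linear systems [17] and for accurate effective resistances [18].

Section II formulates the problem. Section III presents the algorithm, Section IV presents the barriers, and Section V concludes. The longer proofs are in the appendices.

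*Notations.* We write $B[\mathcal I]$ for a principal submatrix of $B$, and $\operatorname{diag}B$ for its diagonal part. Norms are Euclidean or spectral unless marked otherwise. For positive semidefinite matrices, $B\approx_\eta B'$ means $e^{-\eta}B'\preceq B\preceq e^{\eta}B'$. This relation is preserved by sums, congruences, principal submatrices and inverses, and its errors add under composition. A matrix, possibly stored implicitly, has *cost* $c$ if it and its transpose can be applied to a vector in time $c$.

## II. Problem Formulation

Let $G=(\mathcal V,\mathcal E)$ be an undirected graph with $N$ vertices, positive edge weights and Laplacian $L$. Let $f$ be a centered Gaussian process on $\mathcal V\times\mathbb R^D$ with covariance
$$k((u,t),(v,t'))=k_G(u,v)\,k_{\mathcal T}(t,t').$$

**Assumption 1.** The matrix of $k_G$ is $K_G=A^{-\beta}$, where $A=L+\alpha I$ and $\alpha,\beta>0$. The kernel $k_{\mathcal T}$ is the Gaussian kernel $e^{-\|t-t'\|_2^2}$, the Laplacian kernel $e^{-\|t-t'\|_1}$, or a unit-variance Matérn kernel of smoothness $\nu>0$. The length scale is absorbed into the time stamps. The numbers $\beta$, $D$ and $\nu$ are constants.

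We are given a list $\mathcal S=((v_m,t_m))_{m=1}^M$ of sample points and a list $\mathcal Q$ of query points. Repetitions are allowed. We observe $y=f(\mathcal S)+e$, where $e\sim\mathcal N(0,\sigma^2I)$ is independent of $f$ and $\sigma>0$. The input size is
$$s=N+|\mathcal E|+M+|\mathcal Q|.$$
We are also given a number $\rho\ge1$ such that $k_G(v_m,v_m)\le\rho\sigma^2$ for all $m$. This bounds the SNR of a single sample. Even when $\rho=1$, the regression system can have condition number of order $M$.

The KRR-GGSP estimate of $f(\mathcal Q)$ is $Wy$, and its error covariance is $\Sigma$, where
$$C=K(\mathcal S,\mathcal S)+\sigma^2I,\qquad W=K(\mathcal Q,\mathcal S)C^{-1},\qquad \Sigma=K(\mathcal Q,\mathcal Q)-WCW^\top .$$
Any other linear estimate $\hat Wy$ has error covariance
$$\operatorname{Err}(\hat W)=\Sigma+(\hat W-W)C(\hat W-W)^\top. \tag{1}$$

**Definition 1.** The matrix $\hat W$ is *$(\epsilon,\delta)$-optimal* if
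$$\operatorname{Err}(\hat W)\preceq(1+\epsilon)\Sigma+\delta\operatorname{diag}\Sigma .$$

In particular, the mean-squared error at every query is at most $1+\epsilon+\delta$ times the Bayes error there. Our running times depend only polylogarithmically on $1/\delta$, so $\delta$ can be taken negligibly small.

The definition also has a deterministic meaning. Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$. If $y=g(\mathcal S)+e$ with $g\in\mathcal H_k$ and arbitrary $e$, the Cauchy–Schwarz inequality gives, for every vector $a$,
$$|a^\top(\hat Wy-g(\mathcal Q))|^2\le a^\top\operatorname{Err}(\hat W)a\,\big(\|g\|_{\mathcal H_k}^2+\|e\|^2/\sigma^2\big). \tag{2}$$

We count real arithmetic operations, comparisons, square roots, exponentials, logarithms and random draws at unit cost. The notation $\tilde O$ hides polylogarithmic factors in $s$, $\rho$, the inverse accuracy parameters, the largest norm of a time stamp, and $\kappa=1+\|L\|/\alpha$. Randomized constructions succeed *with high probability*, meaning probability at least $1-s^{-c}$ for any prescribed constant $c$. This probability refers only to the coins of the algorithm.

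## III. Fast KRR Reconstruction in GGSP

Set $\tau=1$ if $\beta\le1$, and $\tau=\sqrt s$ if $\beta>1$.

**Theorem 1.** *Under Assumption 1, let $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that, with high probability,*

*(i) constructs an $(\epsilon,\delta)$-optimal $\hat W$ and computes $\hat Wy$ in time $\tilde O\big(\tau s(\epsilon^{-1}+\sqrt\rho)\big)$;*

*(ii) computes every posterior variance $\Sigma_{ii}$ within a factor $1\pm\epsilon$ in total time $\tilde O\big(\tau s\,\epsilon^{-2}(\epsilon^{-2}+\sqrt\rho)\big)$.*

*Proof.* See Appendix C. ∎

The rest of this section develops the three steps of the algorithm.

### A. Compressing the Product Kernel

We first localize in time.

**Lemma 1.** *For $\xi\in(0,1/2)$, there are functions $\psi_j$ on $\mathbb R^D$ such that*
$$\Big|k_{\mathcal T}(t,t')-\sum_j\psi_j(t)\psi_j(t')\Big|\le\xi\quad\text{for all }t,t'.$$
*At each time stamp, only $\tilde O(1)$ of them are nonzero, and these can be listed and evaluated in time $\tilde O(1)$.*

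Each $\psi_j$ involves only the vertices sampled or queried in its support. There may be about $s$ such vertex sets, so we cannot afford one Laplacian solve on $G$ for each. Instead, we compress the graph onto all of them together.

**Lemma 2.** *Let $U_1,\dots,U_p\subset\mathcal V$ be nonempty sets of total size $\tilde O(s)$, and let $\eta\in(0,1/2]$. In time $\tilde O(\tau s\eta^{-2})$, one can construct, with high probability, matrices $R_j$ of cost $\tilde O(\tau|U_j|\eta^{-2})$ such that $R_jR_j^\top\approx_\eta K_G[U_j]$ for every $j$.*

Both lemmas are proved in Appendix B.

Let $\mathcal X=((v_i,t_i))_i$ be the concatenation of $\mathcal S$ and $\mathcal Q$. Let $K^\circ$ be its kernel matrix, with $k_{\mathcal T}$ replaced by the sum in Lemma 1.

**Lemma 3.** *For any sublist $\mathcal I$ of $\mathcal X$ and $\eta\in(0,1/2]$, one can construct in time $\tilde O(\tau s\eta^{-2})$, with high probability, a matrix $F$ of cost $\tilde O(\tau|\mathcal I|\eta^{-2})$ such that $FF^\top\approx_\eta K^\circ[\mathcal I]$.*

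*Proof.* Let $U_j=\{v_i:i\in\mathcal I,\ \psi_j(t_i)\ne0\}$, discarding empty sets. Let $P_j$ be the $\mathcal I\times U_j$ matrix whose nonzero entries are the values $\psi_j(t_i)$ in positions $(i,v_i)$. Then
$$K^\circ[\mathcal I]=\sum_jP_jK_G[U_j]P_j^\top .$$
Both $\sum_j|U_j|$ and the total number of nonzero entries of the $P_j$ are $\tilde O(|\mathcal I|)$. Take $F=[P_1R_1,\ P_2R_2,\ \dots]$. ∎

### B. Solving the Regression System

Fast multiplication alone leaves up to about $\sqrt M$ conjugate gradient iterations. The next lemma removes this factor by using the fact that the cost in Lemma 3 shrinks with $|\mathcal I|$.

**Lemma 4.** *Let $B\succeq0$ be an $M\times M$ matrix with diagonal entries at most $1$. Suppose that, for every index set $\mathcal I$, one can construct $B_{\mathcal I}\approx_{1/2}B[\mathcal I]$ of cost $\tau'|\mathcal I|$, where $\tau'\ge1$. Using $O(\log s)$ such constructions and $\tilde O(\tau'M)$ further operations, one obtains, with high probability, a matrix $Z\approx_1(I+B)^{-1}$ of cost $\tilde O(\tau'M)$.*

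*Proof.* The facts (F1)–(F6) used here and below are stated in Appendix A. Let $\ell$ be a sufficiently large multiple of $\log s$, and let $q\geq 4$ be chosen below. We construct $Z_{\mathcal I}\approx_1(I+B[\mathcal I])^{-1}$ recursively, starting from the full index set.

Put $H=I+B_{\mathcal I}$. It suffices to achieve $Z_{\mathcal I}\approx_{1/2}H^{-1}$. If $|\mathcal I|\le q\ell$, we form $H$ and invert it. Otherwise, we form $\mathcal J\subset\mathcal I$ by keeping each index independently with probability $1/q$. With high probability, $1\le|\mathcal J|\le2|\mathcal I|/q$.

*Eliminating $\mathcal J$ leaves a well-conditioned matrix.* For the analysis, write $B_{\mathcal I}=\Phi\Phi^\top$ with $\Phi$ square. Its rows $\phi_i^\top$ have squared norm at most $2$. Let $\Phi_{\mathcal J}$ consist of the sampled rows. The matrix
$$\ell I+\sum_{i\in\mathcal J}\phi_i\phi_i^\top$$
has mean $\ell I+\Phi^\top\Phi/q$. Normalize by this mean, and split the deterministic term into $\lceil\ell\rceil$ equal pieces. Every summand then has norm at most $2/\ell$. By (F4), with high probability,
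$$\ell\,(I+\Phi_{\mathcal J}^\top\Phi_{\mathcal J})\succeq \ell I+\Phi_{\mathcal J}^\top\Phi_{\mathcal J}\succeq\Phi^\top\Phi/(2q).$$
By the Woodbury identity, the Schur complement of $H[\mathcal J]$ in $H$ is
$$S=I+\Phi_{\mathcal J^c}(I+\Phi_{\mathcal J}^\top\Phi_{\mathcal J})^{-1}\Phi_{\mathcal J^c}^\top .$$
Hence $I\preceq S\preceq(1+2q\ell)I$.

*The preconditioner.* Let $\Pi$ be $H[\mathcal J]^{-1}$ padded with zeros, and let $E=I-H\Pi$. The rows of $E$ in $\mathcal J$ vanish, and block inversion gives $H^{-1}=\Pi+E^\top(0\oplus S^{-1})E$. Therefore
$$H^{-1}\preceq Y:=\Pi+E^\top E\preceq(1+2q\ell)H^{-1}.$$

The recursion supplies $Z_{\mathcal J}\approx_{3/2}H[\mathcal J]^{-1}$. By (F1), $O(\ell)$ applications of $Z_{\mathcal J}$ and $H$ improve its accuracy to $\xi=cs^{-3}$, for a small constant $c$. Substitute this approximation for $\Pi$ everywhere in $Y$, and call the result $\tilde Y$. Since $I\preceq H\preceq3sI$, we have $\|\tilde Y-Y\|=O(\xi s^2)\le1/(6s)$. Thus
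$$\tfrac12H^{-1}\preceq\tilde Y\preceq(2+2q\ell)H^{-1}.$$
Another use of (F1), with $O(\sqrt{q\ell})$ iterations, gives $Z_{\mathcal I}$.

*The cost.* For an absolute constant $c_0\geq1$,
$$\operatorname{cost}(Z_{\mathcal I})\le c_0\sqrt q\,\ell^{3/2}\big(\tau'|\mathcal I|+\operatorname{cost}(Z_{\mathcal J})\big).$$
Choose $q=16c_0^2\ell^3$, so that the prefactor is $q/4$. Since $|\mathcal J|\le2|\mathcal I|/q$, induction gives $\operatorname{cost}(Z_{\mathcal I})=O(q\ell\tau'|\mathcal I|)$. There are $O(\log s)$ levels, and each is constructed once. ∎

### C. From Spectral Accuracy to Statistical Accuracy

The cost in Lemma 3 grows as $\eta^{-2}$. The statistical loss is only of order $\eta^2$, which explains the factor $\epsilon^{-1}$ in Theorem 1(i). The following is a form of Cleveland's inequality [16].

**Lemma 5.** *Let $\Gamma,\hat\Gamma$ be positive definite matrices indexed by $\mathcal X$, with $\hat\Gamma\approx_\eta\Gamma$ and $\eta\le1/4$. Put $J=[-\Gamma_{\mathcal Q\mathcal S}\Gamma_{\mathcal S\mathcal S}^{-1},\ I]$, and define $\hat J$ from $\hat\Gamma$ in the same way. Then*
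$$J\Gamma J^\top\preceq\hat J\Gamma\hat J^\top\preceq(1+4\eta^2)J\Gamma J^\top .$$

*Proof.* Fix a vector $a$, and let $x=J^\top a$ and $d=\hat J^\top a-x$. The vector $d$ is supported on $\mathcal S$, so $d^\top\Gamma x=0$ and $d^\top\hat\Gamma(x+d)=0$. Writing $\|u\|_\Gamma^2=u^\top\Gamma u$, we obtain
$$e^{-\eta}\|d\|_\Gamma^2\le d^\top\hat\Gamma d=-d^\top(\hat\Gamma-\Gamma)x\le(e^\eta-1)\|d\|_\Gamma\|x\|_\Gamma .$$
Hence $\|d\|_\Gamma\le2\eta\|x\|_\Gamma$. The claim follows from $\|x+d\|_\Gamma^2=\|x\|_\Gamma^2+\|d\|_\Gamma^2$. ∎

The method also applies to well-conditioned graph kernels of other shapes. These include the positive definite quadratic kernels used in the experiments of [1].

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and a continuous function $r:[0,1]\to(0,\infty)$. Replace the graph kernel in Assumption 1 by $K_G=r(L)$, where $\|L\|\le1$. Then, with high probability, an $(\epsilon,\delta)$-optimal estimate can be computed in time $\tilde O(s\sqrt\rho)$. The constant depends on $r$ and $\epsilon$.*

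*Proof.* See Appendix C. ∎

## IV. Computational Barriers for KRR-GGSP

The bound in Theorem 1 is nearly linear when $\beta\le1$ and both $1/\epsilon$ and $\rho$ are polylogarithmic. We now show what would follow from removing each restriction.

Fix $\beta$ and a time kernel from Assumption 1 with $D=1$. A *reconstruction algorithm* takes an instance, the parameters $\epsilon,\delta$ and a vector $y$. With probability at least $1-1/s$, it returns $\hat Wy$ for some $(\epsilon,\delta)$-optimal $\hat W$. The running time hypotheses below are needed only when all numerical inputs, and the reciprocals of the weights and of $\alpha,\sigma,\epsilon,\delta$, are polynomially bounded in $s$. The conclusions hold in the computational model of Section II.

**Theorem 2.** *Let $a\ge1$ and $b\ge0$.*

*(i) Let $\beta>1$ and $p=\max\{1,2/(\beta-1)\}$. There is a constant $\epsilon_\beta>0$ with the following property. Suppose that a reconstruction algorithm takes time $O(s^a)$ when $\epsilon=\epsilon_\beta$ and $\rho=1$. Then an $n\times n$ matrix and an $n\times\lceil n^p\rceil$ matrix over $\mathbb F_2$ can be multiplied in randomized time $\tilde O(n^{(1+p)a})$.*

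*(ii) Let $\beta=1$. Suppose that a reconstruction algorithm takes time $O(s^a\epsilon^{-b})$ when $\rho=1$. Then two $n\times n$ matrices over $\mathbb F_2$ can be multiplied in randomized time $\tilde O(n^{2a+2b})$.*

*Proof.* See Appendix D. ∎

In part (i), time $s^{1+o(1)}$ would multiply the two matrices in time almost linear in their size. To our knowledge, no such algorithm is known for any fixed $p\ge1$; see [20], [21] for recent bounds. Unless one exists, $\beta=1$ is the exact threshold for almost linear-time reconstruction in the sense of Definition 1.

For $\beta\ge3$, we have $p=1$, so any exponent $a<3/2$ yields truly subcubic matrix multiplication. In this range, an algorithm can improve the exponent $3/2$ in Theorem 1 only if it also performs fast matrix multiplication.

**Theorem 3.** *Let $\beta=1$, $k_{\mathcal T}(t,t')=e^{-|t-t'|}$ and $\epsilon=1/2$. Suppose that a reconstruction algorithm takes time $s^{1+o(1)}\rho^{o(1)}$. Then, for every fixed $c\geq1$, the following problem can be solved in randomized time $n^{1+o(1)}$.*

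*The input is an integer system $Bx=b$, where $B$ has $n$ nonzero entries and no zero row or column. All entries have magnitude at most $n^c$, and there is a solution of norm at most $n^c$. The output is a vector $x$ with $\|Bx-b\|\le n^{-c}$.*

*Proof.* See Appendix E. ∎

No almost linear-time algorithm is known for such general systems; see [17], [22]. Thus, at very high SNR, the product of two kernels that are each easy is as hard as general sparse linear algebra.

## V. Conclusion

For Sobolev graph kernels of order at most one and standard time kernels, the Bayes error of KRR-GGSP can be attained within any fixed factor greater than one in nearly linear time at bounded SNR. This requires no synchronization and no geometric assumption on the graph. For the guarantee in Definition 1, we also gave conditional barriers to higher order, much higher accuracy and much higher SNR.

The algorithm is centralized, and the queries must be known in advance. We have not optimized its logarithmic factors, analyzed its bit complexity or tested it numerically. Causal and distributed versions, and the best exponent for $\beta>1$, remain open.

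## Appendix A. Preliminaries: Numerical Linear Algebra

A *grounded Laplacian* is obtained from the Laplacian of a connected weighted graph by deleting the row and column of one vertex, called the ground. The matrix $L+\alpha I$ is an example: join every vertex to the ground with weight $\alpha$.

**(F1) Chebyshev iteration** (see [6]). Let $H,Y$ be positive definite, with $aH^{-1}\preceq Y\preceq bH^{-1}$, and let $\xi\in(0,1]$. There is an explicit polynomial $\pi$ of degree $O(\sqrt{b/a}\log(2/\xi))$ such that the symmetric matrix $\pi(YH)Y$ is $\approx_\xi H^{-1}$.

**(F2) Laplacian solvers.** For a grounded Laplacian $A$ with $m$ nonzero entries, one can construct $Z\approx_\xi A^{-1}$ with construction time and cost $\tilde O(m)$.

Indeed, [7, Theorem 3.1] gives a sparse Cholesky factorization of a matrix between $\frac12L'$ and $\frac32L'$, where $L'$ is the full Laplacian. We have $A^{-1}=J^\top L'^\dagger J$, with $Jx=(x,-\mathbf 1^\top x)$, so (F1) applies. Runs that exceed twice the expected time are restarted.

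**(F3) Approximate Schur complements** [10, Theorem 2.2]. Let $A$ be an $n\times n$ grounded Laplacian with $m$ nonzero entries. Given an index set $U$ and $\eta\le1/2$, one can construct a grounded Laplacian $A'$ on $U$ with
$$A'^{-1}\approx_\eta A^{-1}[U].$$
It has $\tilde O(|U|\eta^{-2})$ nonzero entries, and the construction takes time $\tilde O(m+n\eta^{-2})$. Here the cited theorem is applied to $U$ together with the ground.

In (F2) and (F3), the dependence on the inverse failure probability is polylogarithmic. We make that probability small enough for a union bound over all calls.

**(F4) Matrix Chernoff bound** [23]. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their means sum to $I$. Their sum is $\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.

**(F5) Trapezoidal rule** [24, Theorem 5.1]. Let $g$ be analytic on the strip $|\operatorname{Im}u|\le1$ and tend to zero uniformly at infinity there. Suppose that its $L^1$ norm on every horizontal line of the strip is at most $c$. Then
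$$\Big|h\sum_{j\in\mathbb Z}g(jh)-\int_{\mathbb R} g\Big|\le \frac{2c}{e^{2\pi/h}-1}.$$

**(F6) Gaussian embeddings** [25]. Let $\Omega$ be $d\times r$ with independent $\mathcal N(0,1/r)$ entries, and let $\eta\leq1$. If $r\ge c(d+\ell)\eta^{-2}$ for a sufficiently large constant $c$, then $\Omega\Omega^\top\approx_\eta I$ with probability at least $1-e^{-\ell}$.

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In one dimension,
$$e^{-(t-t')^2}=\frac2{\sqrt\pi}\int_{\mathbb R}e^{-2(u-t)^2}e^{-2(u-t')^2}\,du .$$
The integrand equals $e^{-(t-t')^2}e^{-4(u-(t+t')/2)^2}$. It therefore satisfies (F5) with a constant independent of $t,t'$. A step $h$ of order $1/\log(1/\xi)$ gives error at most $\xi/2$ with the features
$$\psi_j(t)=(2h/\sqrt\pi)^{1/2}e^{-2(jh-t)^2}.$$
Set $\psi_j(t)$ to zero when $|jh-t|$ exceeds a sufficiently large multiple of $\sqrt{\log(1/\xi)}$. The feature vector has norm at most $2$, and the discarded part has norm at most $\xi/10$. This proves the lemma for the one-dimensional Gaussian kernel. The relevant indices are located by binary search. Tensor products give the Gaussian kernel in dimension $D$.

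The Matérn kernel at distance $d$ is
$$\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp\big(\nu u-e^u-d^2e^{-u}/4\big)\,du .$$
On the strip, the integrand has modulus at most $\exp(\nu x-e^x\cos1)$, where $x=\operatorname{Re}u$. This bound is uniform in $d$. Apply (F5) and keep the nodes with $|u|=O(\log(1/\xi))$. This approximates the kernel within $\xi/2$ by a positive combination of $O(\log^2(1/\xi))$ Gaussian kernels. Their total weight is $O(1)$, and their length scales are at least $\xi^{O(1)}$. Concatenating their weighted features proves the claim.

The Laplacian kernel is a product of $D$ one-dimensional Matérn kernels with $\nu=1/2$. ∎

*Proof of Lemma 2.* **Case $\beta=1$.** Place $U_1,\dots,U_p$ at the leaves of a binary tree of depth $d=\lceil\log_2p\rceil$. Label each internal node with the union of the sets below it. Let $\eta'=\eta/(2d+2)$.

Apply (F3), with accuracy $\eta'$, to compress $A$ onto the label of the root. At every other node, apply (F3) to compress its parent's matrix onto its own label. If the parent has label $U$, this takes time $\tilde O(|U|\eta^{-2})$. The labels on one level have total size at most $\sum_j|U_j|$, so the whole construction takes time $\tilde O(s\eta^{-2})$.

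Errors add along each branch. Leaf $j$ therefore holds a grounded Laplacian $A_j$ with $\tilde O(|U_j|\eta^{-2})$ nonzero entries and
$$A_j^{-1}\approx_{\eta/2}A^{-1}[U_j].$$
Write $A_j=E_j^\top E_j$, where $E_j$ is its weighted incidence matrix with the ground column removed. Take $Z_j\approx_{\eta/4}A_j^{-1}$ from (F2), and set $R_j=Z_jE_j^\top$. Since
$$A_j^{1/2}R_jR_j^\top A_j^{1/2}=\big(A_j^{1/2}Z_jA_j^{1/2}\big)^2,$$
we have $R_jR_j^\top\approx_{\eta/2}A_j^{-1}$, as required.

**Case $\beta<1$.** As in [26], use
$$x^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_{\mathbb R}\frac{e^{(1-\beta)u}}{x+e^u}\,du .$$
On the strip, $|x+e^u|\ge(x+e^{\operatorname{Re}u})\cos1$. Thus (F5) applies with a constant $O(x^{-\beta})$. On the real line, the integrand is at most $x^{-\beta}e^{-\min(\beta,1-\beta)|u-\log x|}$.

The spectrum of $A$ lies in $[\alpha,\kappa\alpha]$. Keeping the nodes with $|u-\log\alpha|=O(\log(\kappa/\eta))$ therefore gives
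$$A^{-\beta}\approx_{\eta/2}\sum_ic_i(A+e^{u_i}I)^{-1}, \tag{3}$$
with $\tilde O(1)$ terms and all $c_i>0$. Apply the first case to each term with accuracy $\eta/2$, and concatenate the factors with weights $\sqrt{c_i}$.

**Case $\beta>1$.** Write $\beta/2=q\gamma$, with $q=\lceil\beta\rceil$ and $\gamma\le1/2$. By (3) and (F2), we can construct $Z\approx_\xi A^{-\gamma}$ of cost $\tilde O(s)$. Put $\Psi=Z^q$. Then
$$\|\Psi\Psi^\top-A^{-\beta}\|=O(\xi\alpha^{-\beta}).$$
Taking $\xi$ to be a small multiple of $\eta\kappa^{-\beta}$ gives $\Psi\Psi^\top\approx_{\eta/2}K_G$.

If $|U_j|>\sqrt s$, let $R_j$ consist of the rows of $\Psi$ in $U_j$. Its cost is $\tilde O(s)\le\tilde O(\sqrt s\,|U_j|)$.

For the remaining sets, draw one $N\times r$ matrix $\Omega$ with independent $\mathcal N(0,1/r)$ entries, where $r=\tilde O(\sqrt s\,\eta^{-2})$. Compute $\Psi\Omega$ explicitly in time $\tilde O(sr)$, and let $R_j$ consist of its rows in $U_j$. The cost is $O(r|U_j|)$. Rotational invariance, (F6) and a union bound give $R_jR_j^\top\approx_{\eta/2}(\Psi\Psi^\top)[U_j]$ for all these sets. ∎

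## Appendix C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1(i).* Let $K=K(\mathcal X,\mathcal X)$ and $\Delta=\operatorname{diag}K$. Set
$$\eta=\frac{\sqrt\epsilon}{12},\qquad \mu=\frac{\delta}{1+M\rho},\qquad \Theta=\sigma^2I_M\oplus\mu\Delta[\mathcal Q],\qquad\Gamma=K+\Theta .$$
Since $\mu\le1/\rho$, we have $\Gamma\succeq\Theta\succeq\mu\Delta$.

*Step 1: approximate the covariance.* Apply Lemma 1 with $\xi=\eta\mu/(2s)$. Then $|K^\circ_{ij}-K_{ij}|\le\xi\sqrt{\Delta_{ii}\Delta_{jj}}$, so
$$\pm(K^\circ-K)\preceq s\xi\Delta\preceq(\eta/2)\Gamma .$$
Hence $K^\circ+\Theta\approx_\eta\Gamma$. Let $F$ be given by Lemma 3 for the whole list $\mathcal X$, with row blocks $F_{\mathcal S}$ and $F_{\mathcal Q}$. Then
$$\tilde\Gamma:=FF^\top+\Theta\approx_{2\eta}\Gamma .$$
Its sample block $\tilde C=\tilde\Gamma[\mathcal S]$ has cost $\tilde O(\tau s\eta^{-2})$.

*Step 2: invert the sample block.* The matrix $B=K^\circ[\mathcal S]/(2\rho\sigma^2)$ has diagonal entries at most $1$. Lemmas 3 and 4 give a constant-factor approximation of $(I+B)^{-1}$, with construction time and cost $\tilde O(\tau s)$. Moreover,
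$$I+B\preceq I+K^\circ[\mathcal S]/\sigma^2\preceq2\rho(I+B).$$
Use Lemma 3 with accuracy $1/2$ to obtain $C_0\approx_{1/2}K^\circ[\mathcal S]+\sigma^2I$, of cost $\tilde O(\tau s)$. By (F1), $O(\sqrt\rho)$ iterations give a constant-factor approximation of $C_0^{-1}$.

Since $C_0\approx_1\tilde C$, a second use of (F1) gives
$$Z\approx_\zeta\tilde C^{-1},\qquad \zeta=\frac{\eta}{8(1+M\rho)},$$
of cost $\tilde O(\tau s(\eta^{-2}+\sqrt\rho))$. Define
$$\hat W=F_{\mathcal Q}F_{\mathcal S}^\top Z .$$
It can be constructed and applied in the stated time.

*Step 3: bound the error.* Let $\hat\Gamma$ be $\tilde\Gamma$ with its sample block replaced by $Z^{-1}$. Since $\|\tilde C\|\le2(1+M\rho)\sigma^2$, we have
$$\|Z^{-1}-\tilde C\|\le2\zeta\|\tilde C\|\le\eta\sigma^2/2 .$$
Also $\tilde\Gamma\succeq\sigma^2I_M\oplus0$. It follows that $\hat\Gamma\approx_\eta\tilde\Gamma$, and so $\hat\Gamma\approx_{3\eta}\Gamma$.

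The regression matrices of $\Gamma$ and $\hat\Gamma$ are exactly $W$ and $\hat W$. Lemma 5 gives
$$\operatorname{Err}(\hat W)+\mu\Delta[\mathcal Q]\preceq(1+36\eta^2)\big(\Sigma+\mu\Delta[\mathcal Q]\big). \tag{4}$$
Finally, write $K=\Phi\Phi^\top$. Since $\|\Phi_{\mathcal S}\|^2\le\operatorname{tr}K[\mathcal S]\le M\rho\sigma^2$,
$$\Sigma=\Phi_{\mathcal Q}\big(I+\Phi_{\mathcal S}^\top\Phi_{\mathcal S}/\sigma^2\big)^{-1}\Phi_{\mathcal Q}^\top\succeq\frac{K[\mathcal Q]}{1+M\rho}.$$
Thus $\mu\Delta[\mathcal Q]\preceq\delta\operatorname{diag}\Sigma$, and (4) shows that $\hat W$ is $(\epsilon,\delta)$-optimal. ∎

*Proof of Theorem 1(ii).* We estimate the variances by simulation, as in [27]. Repeat the construction with $\eta=\delta=c\epsilon$, for a small constant $c$. For independent standard Gaussian vectors $g,g'$, form
$$z=F_{\mathcal Q}g-\hat W(F_{\mathcal S}g+\sigma g').$$
With $\hat J=[-\hat W,\ I]$, we have
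$$\operatorname{Cov}(z)+\mu\Delta[\mathcal Q]=\hat J\tilde\Gamma\hat J^\top\approx_{2\eta}\operatorname{Err}(\hat W)+\mu\Delta[\mathcal Q].$$
By (1), (4) and $\mu\Delta_{ii}\le\delta\Sigma_{ii}$, each $z_i$ is a centered Gaussian variable with variance $(1\pm\epsilon/3)\Sigma_{ii}$. Average $z_i^2$ over $O(\epsilon^{-2}\log s)$ independent draws. By (F6) with $d=1$ and a union bound, all the averages have the required accuracy. Each draw costs $\tilde O(\tau s(\epsilon^{-2}+\sqrt\rho))$. ∎

*Proof of Corollary 1.* Part (i) uses the factors $R_j$ only through the products $R_jR_j^\top$. It therefore suffices to construct matrices $\approx_\eta K_G[U_j]$ of cost $\tilde O(|U_j|)$, for constant $\eta$.

The closed span in $C[0,1]$ of the functions $(1+hx)^{-1}$, $0<h\le1$, contains all polynomials, as is seen by taking divided differences as $h\to0$. It is thus all of $C[0,1]$. Let $r_0=\min r$, and choose a finite sum $\sum_ic_i(1+h_ix)^{-1}$ within $\eta r_0/4$ of $r$.

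Apply the case $\beta=1$ of Lemma 2 to each $(I+h_iL)^{-1}$, with accuracy $\eta'$ such that $2\eta'\sum_i|c_i|\le\eta r_0/4$. The resulting signed sum is within $\eta r_0/2$ of $K_G[U_j]$ in norm. Since $K_G[U_j]\succeq r_0I$, it is $\approx_\eta K_G[U_j]$. ∎

## Appendix D. Proof of Theorem 2

Throughout this appendix, $\beta\ge1$ and $n$ is sufficiently large. Let $X\in\{1,2\}^{n\times n}$ and $Y\in\{0,1\}^{n\times T}$ represent the two inputs modulo $2$. We encode $X$ in the graph and $Y$ in the observations.

*Step 1: the instance.* The graph has a set $\mathcal U$ of $n$ hubs and a set $\mathcal P$ of $n$ probes. Probe $i$ is joined to hub $j$ with weight $X_{ij}/n$. Each hub also has $m$ private leaves, attached with weight $1$. Set
$$\alpha=1/m,\qquad\sigma^2=6m^{\beta-1}.$$
Choose $T$ equally spaced times. A sufficiently large constant spacing makes their kernel matrix satisfy $\frac12I\preceq K_{\mathcal T}\preceq2I$, by diagonal dominance. At each time, we sample all hubs and query all hubs and probes. Thus $s=\Theta(n(m+n+T))$.

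*Step 2: covariance estimates.* For a vector $u$ on the vertices, average the inequality $u_v^2\le2(u_v-u_w)^2+2u_w^2$ over the leaves $w$ of each hub $v$. Summing over the hubs gives $\|u_{\mathcal U}\|^2\le2u^\top Au$. Averaging the same inequality over the hubs adjacent to each probe gives $\|u_{\mathcal P}\|^2\le6u^\top Au$. Similarly, $u_w^2\le6u^\top Au$ for each leaf $w$. Equivalently,
$$A^{-1}[\mathcal U]\preceq2I,\qquad A^{-1}[\mathcal P]\preceq6I,\qquad (A^{-1})_{vv}\le6\ \text{ for all }v. \tag{5}$$
Since $A\succeq I/m$, we have $K_G\preceq m^{\beta-1}A^{-1}$. Every prior variance is therefore at most $\sigma^2$, so $\rho=1$ is valid.

We next show that, for a constant $c_\beta>0$,
$$K_G[\mathcal U]\succeq c_\beta m^{\beta-1}I. \tag{6}$$
Let $z$ be a unit vector supported on the hubs, and let $\varphi(\gamma)=z^\top A^{-\gamma}z$. Copy each hub value to its leaves and put zero on the probes. The resulting vector $u$ has $z^\top u=1$ and $u^\top Au\le4$. Hence $\varphi(1)\ge1/4$.

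The hub part of $A^{-1}z$ consequently has norm at least $1/4$. Each of its leaf values is $(1+1/m)^{-1}$ times the value at the adjacent hub. Thus $\varphi(2)\ge m/64$. For $1\le\beta\le2$, (6) follows from $\varphi(\beta)\ge m^{\beta-2}\varphi(2)$. For $\beta>2$, it follows from $\varphi(1)\le2$ and Hölder's inequality, which gives $\varphi(\beta)\ge\varphi(2)^{\beta-1}/\varphi(1)^{\beta-2}$.

Write a query vector as a pair $(U,V)$ of $n\times T$ matrices of hub and probe values. Define
$$R(U,V)=A[\mathcal P]V-XU/n .$$
The matrix $A[\mathcal P]$ is diagonal with entries at most $3$, and $\|X/n\|\leq2$. Hence $\|R\|^2\le13$.

The vector $Rf(\mathcal Q)$ consists of the probe entries of $Af(\cdot,t)$, so its covariance is $A^{2-\beta}[\mathcal P]\otimes K_{\mathcal T}$. For $\beta\le3$, use $A^{2-\beta}\preceq A+A^{-1}$. For $\beta>3$, use $A^{2-\beta}\preceq m^{\beta-3}A^{-1}$. In both cases, (5) yields
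$$RK(\mathcal Q,\mathcal Q)R^\top\preceq3\sigma^2\theta^2I,\qquad\theta^2=m^{-\min(\beta-1,2)}. \tag{7}$$

*Step 3: consequences of near-optimality.* Let $W_{\mathcal U}$ denote the hub rows of $W$, so that $W_{\mathcal U}=I-\sigma^2C^{-1}$. By (6), $\|I-W_{\mathcal U}\|\le1-2\lambda$ for a constant $\lambda=\lambda(\beta)>0$.

The hub block of $\Sigma$ and the matrix $\operatorname{diag}\Sigma$ are both at most $\sigma^2I$, while $C\succeq\sigma^2I$. Also $K(\mathcal Q,\mathcal Q)=\Sigma+WCW^\top$. By (1) and (7), every $(\epsilon,\delta)$-optimal $\hat W$ therefore satisfies
$$\|\hat W_{\mathcal U}-W_{\mathcal U}\|^2\le\epsilon+\delta,\qquad\|RW\|^2\le3\theta^2,\qquad\|R(\hat W-W)\|^2\le3\epsilon\theta^2+13\delta .$$

Take $\delta=n^{-3}$, and choose the remaining parameters as follows.

- For part (i), take $\epsilon_\beta=\lambda^2/2$, $T=\lceil n^p\rceil$ and $m=\lceil c_1n^p\rceil$, where $c_1$ is a large constant. Then $\theta=m^{-1/p}\le c_1^{-1/p}/n$.
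- For part (ii), take $m=1$, $T=n$ and $\epsilon=c_2n^{-2}$, where $c_2$ is a small constant. Here $RW=0$, because $AK_G=I$ has a zero probe-hub block.

In both cases,
$$\|I-\hat W_{\mathcal U}\|\le1-\lambda,\qquad\|R\hat W\|\le\frac{\lambda}{100n}. \tag{8}$$

*Step 4: recover most entries.* Put $Y_0=Y$. Run the algorithm on $Y_i$ to obtain $(U_i,V_i)$, and set $Y_{i+1}=Y_i-U_i$. By (8), $\|Y_i\|_F\le(1-\lambda)^i\|Y\|_F$, even if different calls use different matrices $\hat W$. After $r=O(\log n)$ calls,
$$\Big\|nA[\mathcal P]\sum_{i<r}V_i-XY\Big\|_F\le n\sum_{i<r}\|R(U_i,V_i)\|_F+\|XY_r\|_F\le\frac{\sqrt{nT}}{50}.$$
Rounding therefore recovers at least $99\%$ of the entries of $XY$. All calls succeed with probability at least $0.99$.

*Step 5: correct the remaining entries.* We use a standard random self-reduction; cf. [19]. Work over $\mathbb F_2$. Randomly permute the rows of $X$ and the columns of $Y$. Split the permuted matrices as $X'+X''$ and $Y'+Y''$, with $X',Y'$ independent and uniform. Apply Step 4 to the four products, add the results, and undo the permutations.

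Each of the four input pairs is independent of the permutations. A fixed entry of the original product therefore occupies a uniformly random position in each computation. It is wrong in the sum with probability at most $4\cdot0.02$. An entrywise majority over $O(\log n)$ repetitions recovers the whole product with high probability.

We made $\tilde O(1)$ calls, with $s=\Theta(n^{1+p})$ in part (i) and $s=\Theta(n^2)$ in part (ii). The remaining work is $\tilde O(s)$. ∎

## Appendix E. Proof of Theorem 3

*Step 1: reduce to difference constraints.* As in [17], we first break the system into elementary equations. Compute the required multiples $2^ix_j$ by repeated doubling. Then accumulate each row of $Bx$ from its binary expansion, starting from the value $x_1-x_1=0$. This gives a circuit with $O(n\log n)$ gates of the form $z=z'\pm z''$. The doubling chains have length $O(\log n)$. Hence errors of size $\zeta$ at the gate inputs change the outputs by at most $n^{O(1)}\zeta$.

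Give each gate its own triangle of vertices, with values $u_1,u_2,u_3$. The differences $u_1-u_2$, $u_2-u_3$ and $u_1-u_3$ represent $z'$, $\pm z''$ and $z$. Give each variable $x_j$ a triangle as well, with one difference representing it. The wires and outputs impose two types of constraint:

- Type 1: $u_v-u_w=u_{v'}-u_{w'}$, where $vw$ and $v'w'$ are edges of different triangles.
- Type 2: $u_v-u_w=b_i$, where $vw$ is a triangle edge.

Let $r=O(n\log n)$ bound both the number of vertices and the number of constraints. The promised solution gives an exact solution $u^*$ of these constraints with $\|u^*\|_\infty\le R=n^{O(1)}$. Conversely, a vector that violates each constraint by at most $\zeta$ gives an $x$ with $\|Bx-b\|\le n^{O(1)}\zeta$.

*Step 2: the instance.* Let $0<h\le1/(2r)$. Give the triangle edges weight $1$, and connect the triangles in a chain by edges of weight $h$. Set
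$$\alpha=h^2,\qquad\sigma^2=h,\qquad\delta=h^3,\qquad\rho=h^{-3}.$$
This value of $\rho$ is valid because every prior variance is at most $h^{-2}$.

Assign the times $t_j=jh$ and $t_j'=t_j+h^2$ to constraint $j$. For type 1, supply the observation $0$ at each of
$$(v,t_j),\quad(v',t_j),\quad(w,t_j'),\quad(w',t_j').$$
For type 2, supply $b_i$ at $(v,t_j)$ and $0$ at $(w,t_j)$. The queries are all the vertices at time $0$.

*Step 3: each constraint has small posterior variance.* Put $d_{vw}(t)=f(v,t)-f(w,t)$. Then
$$\operatorname{var}\big(d_{vw}(t)-d_{vw}(t')\big)\le2|t-t'|\,(e_v-e_w)^\top A^{-1}(e_v-e_w),$$
where $e_v$ is a standard basis vector. The quadratic form is at most the sum of the reciprocal weights along any path from $v$ to $w$. It is thus at most $1$ within a triangle and at most $r/h$ in general.

Let $a_j$ be the coefficient vector of constraint $j$. For type 1, estimate $a_j^\top f(\mathcal Q)$ by the observed value of $d_{vv'}(t_j)-d_{ww'}(t_j')$. Apart from noise of variance $4h$, the error is
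$$[d_{vw}(0)-d_{vw}(t_j)]-[d_{v'w'}(0)-d_{v'w'}(t_j)]+[d_{ww'}(t_j')-d_{ww'}(t_j)].$$
Each bracket has variance $O(rh)$. For type 2, the observed value of $d_{vw}(t_j)$ gives the same bound. Hence $a_j^\top\Sigma a_j=O(rh)$. Since $\delta\,a_j^\top(\operatorname{diag}\Sigma)a_j\le4h$, we obtain
$$a_j^\top\operatorname{Err}(\hat W)a_j=O(rh). \tag{9}$$

*Step 4: the data have an interpolant of bounded norm.* For the analysis only, define $g=g_0+g_1+g_2$ as follows.

- Let $g_0(\cdot,t)=\chi(t)u^*$, where $\chi$ is piecewise linear, equals $1$ on $[0,1]$, and decreases to $0$ at $-1$ and $2$.
- Let $g_1(\cdot,t)$ be constant on each triangle. On $[t_j,t_j']$, for type 1, it equals $-u_v^*$ on the triangle of $v$ and $-u_{v'}^*$ on the triangle of $v'$. For type 2, it equals $-u_w^*$ on the triangle of $w$. It is zero on all other triangles.
- Let $g_2(\cdot,t)$ be constant over all vertices and zero at every $t_j$. At $t_j'$, it equals $u_v^*-u_w^*$ for type 1 and $0$ for type 2.

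Interpolate $g_1$ and $g_2$ linearly between these times. Let both vanish for $t\le0$ and for $t\geq t_j+h$, where $j$ is the last constraint. Because $u^*$ satisfies the constraints, $g(\mathcal S)=y$ and $g(\mathcal Q)=u^*$.

For the present kernel,
$$\|g\|_{\mathcal H_k}^2=\frac12\int_{\mathbb R}\big(g^\top Ag+\dot g^\top A\dot g\big)\,dt .$$
Since $\|A\|=O(1)$, the undifferentiated term and the contribution of $\dot g_0$ are $O(rR^2)$.

The derivative $\dot g_1$ has entries $O(R/h)$ and is supported on an interval of length $O(rh)$. It is constant on each triangle, so only the weights $h$ and $\alpha$ act on it. Its contribution is
$$O\big(rh\cdot R^2h^{-2}\cdot rh\big)=O(r^2R^2).$$
Only $\alpha$ acts on $\dot g_2$, whose contribution is $O(\alpha r\cdot rR^2h^{-2})=O(r^2R^2)$. Thus $\|g\|_{\mathcal H_k}=O(rR)$, uniformly in $h$.

*Step 5: conclusion.* By (2) and (9), the output $\hat Wy$ violates each constraint by at most $O(\sqrt{rh}\,rR)$. Take $h=n^{-c'}$ for a sufficiently large constant $c'$. Step 1 then gives $\|Bx-b\|\le n^{-c}$. The instance has $s=O(n\log n)$ and $\rho=n^{O(1)}$, so the running time is $n^{1+o(1)}$. ∎
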